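\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[letterpaper,margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\ex}{\mathfrak e}
\newcommand{\eps}{\varepsilon}

\title[Lower bounds for waves and DNN]{Lower bounds and optimal exponents for deep neural networks applied to nonlinear waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mu\~noz and Valenzuela gave polynomial bounds on the size of ReLU networks approximating solutions of $\partial_{tt}U-\Delta U=cU^p$ in dimensions $d=1,2,3$, when the initial velocity and $c$ can be approximated to accuracy $\eps$ with $O(\eps^{-\alpha})$ parameters, $\alpha\ge2$. We show that no such bound exists in any fixed dimension $d\ge4$. For constant $c$, there are small data of polylogarithmic cost whose solution is bounded and continuous, but whose uniform approximation costs more than any prescribed monotone function of $\eps$. For constant $c$ and compactly supported $C^s$ velocities, a polynomial bound holds exactly when $s>\frac{d-3}2$, and the optimal exponent is $1/(2s-d+3)$ up to $s=\frac{d-2}2$. For bounded solutions in the physical dimensions, the optimal exponent is $\alpha/(2\alpha+1)$ if $d=1$, and lies between $\alpha/(\alpha+1)$ and $1$ if $d=2$. If $d=3$ it equals $\alpha$, provided that the data are H\"older continuous, or that the error is measured in $L^2$ of an arbitrary probability measure. The lower bounds allow any depth and any real weights.
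\end{abstract}

\maketitle

\section{Introduction and Main Results}

\subsection{Approximation of PDEs via DNN}
Many theorems on deep neural networks (DNNs) and PDEs follow one pattern: if the data are close to small networks, then so is the solution. For parabolic equations this is usually proved by turning a Monte Carlo scheme into a network \cite{GHJW,HJKN}.

\medskip

Mu\~noz and Valenzuela \cite{MV} brought this program to waves, using the branching representation of Henry-Labord\`ere and Touzi \cite{HLT} (see \cite{CP} for a recent development). They treat $d=1,2,3$, small data or short times, and data costing $\eps^{-\alpha}$ parameters and $\eps^{-\beta}$ layers. Their Theorem 4.4 bounds the cost of the solution inside the light cone by $\eps^{-\eta}$, and the proof gives $\eta=2+\max\{\alpha,\beta,7\}$. They single out higher dimensions as the main open problem. They also expect that their $C^2$ hypothesis on the initial position can be removed.

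\medskip

We study how far this theorem can be improved. It fails completely in every dimension $d\ge4$. For constant $c$ and compactly supported data we find the exact regularity that restores it, both for the velocity and for the position. In the physical dimensions the exponent, which is at least $9$ in \cite{MV}, can be lowered. For example, when $\alpha=2$ its optimal value is $2/5$ for $d=1$, and $2$ for H\"older data in $d=3$.

\medskip

Lower bounds are known for related problems. Feischl, Gr\"a\ss le and Zehetgruber \cite{FGZ} prove conditional hardness of computing with network data, and Schaeffer \cite{Sch} bounds from below the number of parameters needed to approximate parabolic solution operators. Optimal rates on smoothness classes are given in \cite{Yar18,LSYZ,Sie}, and continuous functions with arbitrarily slow rates in \cite{ALRV}. We know of no earlier lower bound on the size of a network approximating a single wave with cheap data.

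\medskip

Our lower bounds come from one identity: for suitable data, a wave restricted to a line is a weighted derivative of order $\frac{d-3}2$ of a function of one variable. The underlying loss of derivatives by focusing is classical \cite{Lit,Per,Miy}. We combine it with bit extraction \cite{BMM,Sie} and the counting argument of \cite{GJ,Yar17}. The upper bounds combine known tools: multilevel sampling \cite{Hei,Gil} with random levels \cite{RG}, the nested branching tested numerically by Warin \cite{War}, and stored tables.

\subsection{Setting}
Fix $d\ge1$, $T>0$, an integer $p\ge1$, and bounded continuous real functions $f(x)$ and $c(t,x)$. We consider
\[
\partial_{tt}U-\Delta U=cU^p\qquad\text{in }[0,T]\times\R^d
\]
with two kinds of initial conditions. Put $G(t)=\sin(t|D|)/|D|$, and define $S(t)$ and $\sigma$ as follows:
\[
\begin{array}{llll}
\text{velocity problem:}&(U,\partial_tU)(0)=(0,f),&S(t)=G(t),&\sigma=\frac{d-3}2;\\[3pt]
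\text{position problem ($d\ge2$ only):}&(U,\partial_tU)(0)=(f,0),&S(t)=\cos(t|D|),&\sigma=\frac{d-1}2.
\end{array}
\]
A \emph{solution} is a bounded continuous $U$ that satisfies, in the sense of distributions,
\begin{equation}\label{duhamel}
U(t)=V(t)+\int_0^tG(\tau)(cU^p)(t-\tau)\,d\tau,\qquad V(t):=S(t)f.
\end{equation}
The kernel of $G(t)$ is supported in $B_t:=\{|x|\le t\}$, and $\|G(t)\|_{L^2\to L^2}\le t$. Gronwall's inequality on backward cones therefore shows that solutions are unique, and compactly supported if $f$ is.

\medskip

A network $\Phi$ is an alternating composition of affine maps and the componentwise ReLU $y\mapsto y_+$. As in \cite{MV}, $\cR(\Phi)$ is the function it computes, and its \emph{size} $\cP(\Phi)$ is the number of nonzero weights and biases. The cost and the exponent of a function $v$ on a set $A$ are
\[
\cN(v,\eps;A):=\min\Big\{\cP(\Phi):\sup_A|v-\cR(\Phi)|\le\eps\Big\},\qquad
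\ex(v;A):=\inf\{\eta\ge0:\cN(v,\eps;A)=O(\eps^{-\eta})\}.
\]
For a Borel probability measure $\nu$, we define $\ex(v;\nu)$ in the same way, with the error in $L^2(\nu)$. The constants $C,\kappa>0$ may change from line to line. They may depend on the fixed problem, but never on $\eps$ or on a frequency parameter.

\section{Representation of waves}

\subsection{Fixed time estimates}
For $d\le3$ there is a random vector $Z$ with $|Z|\le1$ such that
\begin{equation}\label{kirchhoff}
G(t)f(x)=t\,\E f(x+tZ).
\end{equation}
It is uniform on $[-1,1]$ if $d=1$, and on the unit sphere if $d=3$. In every dimension, the Littlewood--Paley pieces $P_kf$, $k\ge0$, satisfy the classical estimate
\begin{equation}\label{fixed}
\|S(t)P_kf\|_{L^q}\le C\,2^{k(\sigma-\frac{d-1}q)}\|P_kf\|_{L^q},\qquad 2\le q\le\infty,\quad 0\le t\le T;
\end{equation}
see \cite{Per,Miy,SSS}. It interpolates between Plancherel's theorem and the $L^1$ bound $C2^{k\sigma}$ for the frequency-localized kernel. We write $\mathcal B^\rho_{q,\infty}$ for the Besov space, and $C_0$ for the continuous functions vanishing at infinity.

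\begin{lemma}\label{lem:fixed}
Let $f$ have compact support.
\begin{enumerate}
\item[(i)] Let $s\ge0$, $f\in C^s$ and $0<\frac1q<s-\sigma\le\frac12$. Put $\rho=s-\sigma+\frac{d-1}q$, so that $\rho>\frac dq$. Then $\|S(t)f\|_{\mathcal B^\rho_{q,\infty}}\le C\|f\|_{C^s}$, where $C$ depends on $f$ only through the diameter of its support.
\item[(ii)] Let $\lambda\ge1$ and $\|f\|_{C^i}\le\lambda^i$ for $0\le i\le d+1$. Then $S(\cdot)f\in C([0,T];C_0)$ and $\|S(t)f\|_\infty\le C(d,T)\lambda^{\sigma_+}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from \eqref{fixed}, since $f\in\mathcal B^s_{q,\infty}$. In (ii), continuity holds because $f\in H^{d+1}$. If $\sigma\le0$, the bound follows from \eqref{kirchhoff}. If $\sigma>0$, then \eqref{fixed} gives the bound $C\sum_k2^{k\sigma}\min\{1,(\lambda2^{-k})^{d+1}\}\le C\lambda^\sigma$.
\end{proof}

\subsection{Restriction of a wave to a line}
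Let $k_z(v)=v_+^{-1-z}/\Gamma(-z)$, continued analytically to all $z\in\mathbb C$. This distribution is supported in $[0,\infty)$ and homogeneous of degree $-1-z$. Moreover $k_z'=k_{z+1}$, and $k_0$ is the Dirac mass. By \cite[\S3.2, \S6.2]{Hor}, the kernel of $G(t)$ is $\frac12\pi^{(1-d)/2}k_{(d-3)/2}(t^2-|x|^2)$. Differentiating in $t$, we see that in both problems the kernel of $S(T)$ is $A_0\,k_\sigma(T^2-|x|^2)$ with $A_0>0$.

\medskip

Write $x=(x_1,x')$. For $g\in C^{d+1}(\R)$ supported in $[0,T/2]$, define
\begin{equation}\label{ext}
\cE g(x):=\chi(x')\,g\big(x_1-a(x')\big),\qquad a(x')=\sqrt{T^2-|x'|^2},\quad \chi(x')=\big(\tfrac{T^2}4-|x'|^2\big)_+^{d+2},
\end{equation}
with $\cE g=0$ where $\chi=0$. If $d=1$, take $a=T$ and $\chi=1$, and omit integrals in $x'$. The function $\cE g$ is supported in $B_{2T}$, and $\|\cE g\|_{C^i}\le C\|g\|_{C^i}$ for $i\le d+1$.

\begin{lemma}[Trace formula]\label{lem:trace}
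There is a smooth function $w>0$ on $(-T,T)$, independent of $g$, such that
\begin{equation}\label{trace}
(S(T)\cE g)(y,0)=\big\langle k_\sigma,\;w(\cdot)\,g(y-\cdot)\big\rangle,\qquad 0\le y\le T/2.
\end{equation}
This value is at most $C\|g\|_{C^{d+1}}$ in modulus, and it vanishes if $\operatorname{supp}g\subset(y,\infty)$.
\end{lemma}

\begin{proof}
Substitute $x_1=y-v+a(x')$. Then $T^2-|x-(y,0)|^2=v(2a-v)$. On the support of $\cE g$ we have $|v|\le T/2$ and $2a-v>T$. Hence, for $\operatorname{Re}z<-1$,
\[
\int k_z\big(T^2-|x-(y,0)|^2\big)\,\cE g(x)\,dx=\int k_z(v)\,g(y-v)\Big(\int\chi(x')\,(2a(x')-v)^{-1-z}dx'\Big)dv.
\]
The test functions are $C^{d+1}$, so both sides are holomorphic for $\operatorname{Re}z<d+1$. Take $z=\sigma$, and let $w$ be $A_0$ times the inner integral. The last assertion follows from the order and the support of $k_\sigma$.
\end{proof}

\section{Nonlinear waves: the branching mechanism}

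In this section we consider the velocity problem with $d\le3$. Let $U$ be a solution, and let $\mathcal C=\{0\le t\le T,\ |x|\le2T-t\}$. If $\tau$ is uniform on $[0,T]$ and independent of $Z$, then \eqref{duhamel} reads
\begin{equation}\label{prob}
U(t,x)=\E\big[tf(x+tZ)+T\tau\mathbf 1_{\{\tau<t\}}(cU^p)(t-\tau,x+\tau Z)\big].
\end{equation}
For $(t,x)\in\mathcal C$, only values in $B_{2T}$ and in $\mathcal C$ occur on the right. Let $\hat f,\hat c$ be random continuous functions on $B_{2T}$ and $[0,T]\times B_{2T}$, with means $f,c$ and square integrable suprema.

\begin{definition}[Nested branching mechanism]
Given $n\ge1$, define a random function on $\mathcal C$ recursively by
\begin{equation}\label{W}
W(t,x)=\frac1n\sum_{i=1}^n\Big[t\hat f_i(x+tZ_i)+T\tau_i\mathbf 1_{\{\tau_i<t\}}\big(\hat c_iW_{i,1}\cdots W_{i,p}\big)(t-\tau_i,x+\tau_iZ_i)\Big].
\end{equation}
All indexed objects are independent copies of $\hat f,\hat c,Z,\tau,W$. A \emph{particle} is a copy of $W$ that has to be evaluated. The copies $W_{i,j}$ are evaluated only if $\tau_i<t$.
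\end{definition}

\begin{lemma}\label{lem:branch}
The number of particles does not depend on $x$, and each of its moments is bounded uniformly in $t$. If $n$ is large enough, then $\E W=U$ and $\E W^2\le\|U\|_\infty^2+1$ on $\mathcal C$.
\end{lemma}

\begin{proof}
There are $(np)^k$ possible particles of generation $k$. Each is present only if a sum of $k$ independent copies of $\tau$ is less than $T$, which has probability $1/k!$. So the number of particles has $L^q$ norm at most $\sum_k(np)^k(k!)^{-1/q}<\infty$.

Let $W^{[0]}=U$, and define $W^{[k+1]}$ by the right side of \eqref{W} with copies of $W^{[k]}$. Suppose that $W^{[k]}$ has mean $U$ and variance at most $1$ on $\mathcal C$. By independence and \eqref{prob}, $W^{[k+1]}$ has mean $U$ and variance at most $\frac Cn\big(1+(\|U\|_\infty^2+1)^p\big)$, with $C$ independent of $n$ and $k$. Choose $n$ so that this is at most $1$. The tree is almost surely finite, so $W^{[k]}=W$ for all large $k$. Fatou's lemma and uniform integrability finish the proof.
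\end{proof}

\section{Main results}

We use the approximation hypotheses of \cite[Assumptions 4.1]{MV}. Their smallness condition is replaced by the existence of the solution.

\begin{assumptions}\label{ass}
Let $\alpha\ge2$, $0\le\beta\le\alpha$ and $B>0$.
\begin{enumerate}
\item[(a)] For every $\eps\in(0,1]$, there are networks of size at most $B\eps^{-\alpha}$ that approximate $f$ on $B_{2T}$, and $c$ on $[0,T]\times B_{2T}$, uniformly within $\eps$.
\item[(b)] These networks have at most $B\eps^{-\beta}$ hidden layers.
\item[(c)] The velocity problem has a solution $U$ on $[0,T]$.
\end{enumerate}
\end{assumptions}

For $\beta=\alpha$, item (b) is no restriction; see the proof of Lemma \ref{lem:algebra}.

\begin{theorem}[No approximation rate]\label{MT1}
Let $\sigma>0$; that is, consider the velocity problem with $d\ge4$ or the position problem with $d\ge2$. Let $c$ be a constant, let $\delta>0$, and let $\Psi:(0,1)\to(0,\infty)$ be nonincreasing. Then there is a compactly supported $f\in C^\sigma$, with a solution $U$, such that:
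\begin{enumerate}
\item $\|f\|_{C^\sigma}\le\delta$ and $\|U\|_\infty\le\delta$;
\item $\cN(f,\eps;B_{2T})\le C\log^C(2/\eps)$ for all $\eps\in(0,1]$;
\item $\cN(U(T),\eps;B_T)\ge\Psi(\eps)$ for all sufficiently small $\eps$.
\end{enumerate}
\end{theorem}

In the velocity problem, these data satisfy Assumptions \ref{ass} for all $\alpha\geq 2$ and $0<\beta\le\alpha$. Moreover $f$, $c$ and $T$ may be as small as we wish. So \cite[Theorem 4.4]{MV} does not extend to any $d\ge4$. Slightly more regularity restores a polynomial bound.

\begin{theorem}[Optimal exponent for H\"older data]\label{MT2}
Let $\sigma\ge0$ and $\sigma<s\le\sigma+\frac12$, and let $c$ be a constant. Every solution with compactly supported $f\in C^s$ satisfies
\[
\ex(U(t);B_t)\le\frac1{2(s-\sigma)},\qquad0<t\le T.
\]
Equality holds at $t=T$ for some such $f$, of arbitrarily small norm, with $\cN(f,\eps;B_{2T})\le C\eps^{-1/(2s)}$.
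\end{theorem}

\begin{remark}
For $d=2,3$, constant $c$ and compactly supported data, the $C^2$ hypothesis of \cite{MV} on the initial position can thus be lowered to $C^s$ with $s>\frac{d-1}2$, and no further. The exponent in Theorem \ref{MT2} is that of the class $C^{s-\sigma}$ in \emph{one} variable.
\end{remark}

\begin{theorem}[Physical dimensions]\label{MT3}
Under Assumptions \ref{ass}, the following hold for $0<t\le T$.
\begin{enumerate}
\item If $d=1$, then $\ex(U(t);B_t)\le\frac\alpha{2\alpha+1}$.
\item If $d=2$, then $\ex(U(t);B_t)\le1$.
\item If $d=3$, then $\ex(U(t);\nu)\le\alpha$ for every probability measure $\nu$ on $B_t$, and $\ex(U(t);B_t)\le\alpha+\beta$. If $f$ and $c$ are H\"older continuous, then $\ex(U(t);B_t)\le\alpha$.
\end{enumerate}
Conversely, let $d\le3$ and $\beta=\alpha\ge2$, and let $c$ be a constant. There is an arbitrarily small, compactly supported, H\"older continuous $f$ satisfying Assumptions \ref{ass} with
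\begin{equation}\label{lower}
\ex(U(T);B_T)\ge\frac{\alpha}{1+(3-d)\alpha}.
\end{equation}
If $d=3$, then in addition $\ex(U(T);\nu)\ge\alpha$ for a probability measure $\nu$ on a segment in $B_T$.
\end{theorem}

\begin{remark}
The exponents $\frac\alpha{2\alpha+1}$ and $\alpha$ are therefore optimal when the depth of the data is unrestricted. The exponent $\alpha+\beta$ for merely continuous data can exceed the one stated in \cite{MV} when $\beta>2$. There the uniform bound is inferred from a mean square estimate. We could not justify that step, and we do not use it.
\end{remark}

The proofs are organized as follows. Appendix \ref{A} collects the facts on networks. Appendix \ref{B} proves the lower bounds for $c=0$. Appendix \ref{C} adds the nonlinearity and proves Theorems \ref{MT1} and \ref{MT2} and the converse in Theorem \ref{MT3}. Appendix \ref{D} proves the upper bounds in Theorem \ref{MT3}.

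\medskip

Two questions remain open. For $d=2$ we only know that the optimal exponent lies in $[\frac\alpha{\alpha+1},1]$. For $d=3$, with merely continuous data, $\beta=\alpha$ and the uniform norm, we only know that it lies in $[\alpha,2\alpha]$. All our results concern a fixed dimension.

\appendix
\section*{Supplementary Material}

\section{Deep neural networks: review and auxiliary results}\label{A}

\subsection{Review of DNN algebra}
A \emph{formula} is a binary tree whose inner nodes are sums and products.

\begin{lemma}\label{lem:algebra}
The following hold, for $\eps\in(0,1]$ and integers $n\geq2$.
\begin{enumerate}
\item[(a)] A program that stores at most $R$ real numbers, and applies networks $\Phi_1,\Phi_2,\dots$ to them in turn, is a network of size $CR\sum_i(\cP(\Phi_i)+1)$.
\item[(b)] For odd $J$, the median of $J$ scalar networks of size at most $P$ has size at most $CJ(P+J)$.
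\item[(c)] A formula with $K$ leaves, whose values are bounded by $\Gamma\ge2$, can be evaluated from its leaves within $\eps$ with size $CK^3\log(\Gamma/\eps)$.
\item[(d)] Let $0<\theta<1$. On $[-n,n]$, networks of size $C\log n$ compute $\operatorname{dist}(y,\mathbb Z)$ everywhere, and $\lfloor y\rfloor$ whenever $y-\lfloor y\rfloor\le1-\theta$.
\item[(e)] For integers $m_1,\dots,m_n$ bounded by $\Gamma\ge2$, a network of size $C\sqrt{n\log\Gamma}$ maps each $i$ to $m_i$.
\item[(f)] If $v\in\mathcal B^\rho_{q,\infty}(\R^d)$ with $q\geq1$ and $\rho>d/q$, then $\ex(v;A)\le d/(2\rho)$ for every ball $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A network with more hidden layers than nonzero parameters has a zero weight matrix, so it is constant. We may therefore assume that $\Phi$ has at most $\cP(\Phi)+1$ hidden layers. Each stored number is carried through a layer as $y=y_+-(-y)_+$.

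(b) Pad the networks to equal depth, evaluate them in parallel, and sort the outputs by $J$ rounds of adjacent comparisons.

(c) A product of two numbers bounded by $A\ge2$ costs $C\log(A/\eps')$ at accuracy $\eps'$ \cite[Proposition 3]{Yar17}. Take $A=(2\Gamma)^K$ and $\eps'=\eps/(KA)$. By induction, the computed value at a node with $k$ leaves is bounded by $(2\Gamma)^k$, and its error by $(k-1)(2\Gamma)^k\eps'$. Now use (a).

(d) Shift by $n$, and let $k$ decrease from $\lceil\log_22n\rceil$ to $0$. The maps $y\mapsto|y-2^k|$ preserve $\operatorname{dist}(y,\mathbb Z)$ and bring $y$ into $[0,1]$. The maps $y\mapsto y-2^kr(y-2^k)$ produce the fractional part, where the ramp $r$ equals $0$ on $(-\infty,-\theta]$ and $1$ on $[0,\infty)$.

Items (e) and (f) are contained in Theorems 4 and 2 of \cite{Sie}, respectively.
\end{proof}

In particular, by (a), in either norm,
\begin{equation}\label{sum}
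\cN(v+\tilde v,2\eps)\le C\big(\cN(v,\eps)+\cN(\tilde v,\eps)+1\big),\qquad \ex(v+\tilde v)\le\max\{\ex(v),\ex(\tilde v)\}.
\end{equation}

\subsection{Counting and derandomization}
The next lemma is the argument of \cite{GJ}, applied to all architectures at once.

\begin{lemma}\label{lem:count}
Let $P\ge1$, and let $(x_i,\theta_i)\in\R^d\times\R$ for $1\le i\le Q$. The networks of size at most $P$ produce at most $\exp(CP(P+\log Q))$ different vectors $(\mathbf 1_{\{\cR(\Phi)(x_i)>\theta_i\}})_{i\le Q}$, where $C=C(d)$.
\end{lemma}

\begin{proof}
Delete the hidden neurons whose bias and incoming weights all vanish. At most $P$ remain. The network is then given by one of at most $(P+d+2)^{2P}$ acyclic graphs and by $P$ real parameters.

Fix the graph. For each $i$ and each prescribed set of active neurons, the inputs of the neurons and the output minus $\theta_i$ are polynomials of degree at most $P+1$ in the parameters. The signs of these $m=Q(P+1)2^P$ polynomials determine the vector. By Warren's bound, as stated in \cite[\S2]{GJ}, there are at most $(8e(P+1)m/P)^P$ sign vectors.
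\end{proof}

The following combines Adleman's union bound \cite{Adl} with shifted grids, as in \cite{LSYZ}.

\begin{lemma}\label{lem:uniform}
Let $b\ge1$, and let $v:B_t\to\R$ satisfy $|v(x)-v(y)|\le\eps$ whenever $|x-y|\le2^{-b}$. Suppose that a random network of size at most $P$ is within $\eps$ of $v(x)$ with probability at least $3/4$, for each $x\in B_t$. Then $\cN(v,2\eps;B_t)\le Cb(P+b)$.
\end{lemma}

\begin{proof}
Put $h=\min\{2^{-b},t\}$ and $\mu=h/(4d)$. The grid $\mu\mathbb Z^d\cap B_t$ has at most $C2^{bd}$ points. By Hoeffding's inequality, some realization $\Phi$ of the median of $O(b)$ independent copies is within $\eps$ of $v$ on the whole grid.

Given $x\in B_t$ and $i\in\{0,\dots,2d\}$, replace each coordinate $y$ of $(1-\frac h{2t})x$ by $\mu\lfloor\frac y\mu+\frac i{2d+1}\rfloor$. This gives a grid point within $h$ of $x$. The network of Lemma \ref{lem:algebra}(d), with $\theta=\frac1{2d+1}$, fails for at most one $i$ per coordinate. Hence at least $d+1$ of the $2d+1$ points are computed correctly. Apply $\Phi$ to all of them and take the median.
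\end{proof}

\section{Lower bounds: the linear case}\label{B}

\subsection{Setting}
Let $\psi(z)=(z(\frac12-z))_+^{d+2}$. On $(-\infty,\frac12)$ this is a nontrivial combination of the powers $z_+^i$ with $i\ge d+2$, and $k_\sigma*z_+^i=i!\,z_+^{i-\sigma}/\Gamma(i+1-\sigma)$. So we can fix $z_0\in(0,\frac12)$ with $(k_\sigma*\psi)(z_0)\ne0$.

Put $y_k=\frac T2(1-\frac1k)$. For $k\ge k_0\geq1$, consider amplitudes $\delta_k\in(0,1]$, frequencies $\lambda_k$ and integers $N_k$ such that
\begin{equation}\label{param}
\lambda_k\ge\lambda_*,\qquad\log^2\lambda_k\le N_k\le\lambda_k(y_{k+1}-y_k),\qquad\sum_k\delta_k\lambda_k^s<\infty.
\end{equation}
Here $\lambda_*=\lambda_*(d,T)$ is large and $\sigma_+\le s\le d+1$. Given bits $\omega_{k,i}\in\{0,1\}$, define
\begin{equation}\label{data}
g_k(y)=\delta_k\sum_{i=0}^{N_k-1}\omega_{k,i}\,\psi\big(\lambda_k(y-y_k)-i\big),\qquad f=\sum_{k\ge k_0}\cE g_k.
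\end{equation}
We have $\|\cE g_k\|_{C^r}\le C\delta_k\lambda_k^r$ for $0\le r\le d+1$. Hence $f\in C^s$. By Lemma \ref{lem:fixed}(ii), the series $V=\sum_kS(\cdot)\cE g_k$ converges in $C([0,T];C_0)$.

\begin{lemma}\label{lem:blocks}
For all choices of bits and all $\eps\in(0,1]$,
\begin{equation}\label{cheap}
\cN(\cE g_k,\eps;B_{2T})\le C\sqrt{N_k}+C\log^C(\lambda_k/\eps).
\end{equation}
Moreover, the bits can be chosen so that, for every $k\ge k_0$,
\begin{equation}\label{hard}
\cN\big(V(T),\kappa\delta_k\lambda_k^\sigma;B_T\big)\ge\kappa\sqrt{N_k}.
\end{equation}
The constants $C$ and $\kappa$ depend only on $d$ and $T$.
\end{lemma}

\begin{proof}
We drop the index $k$ from $\delta_k$, $\lambda_k$ and $N_k$.

\medskip\noindent
{\bf Step 1. Cost of the data.} Let $z$ be $\lambda(y-y_k)$ clipped to $[0,N-\frac12]$. Then
\[
g_k(y)=\delta\,\omega_{k,\lfloor z\rfloor}\;\psi\Big(\big(\tfrac14-\operatorname{dist}(z-\tfrac14,\mathbb Z)\big)_+\Big).
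\]
Compute the bit by Lemma \ref{lem:algebra}(d), with $\theta=\frac12$, and Lemma \ref{lem:algebra}(e), and clip the result to $[0,1]$. It is correct wherever the last factor is nonzero. By Lemma \ref{lem:algebra}(c) and (d), $g_k$ costs $C\sqrt N+C\log(2/\eps)$ on $\R$.

In \eqref{ext} we may replace $|x'|^2$ by its value clipped to $[0,T^2/4]$. In this variable $\chi$ is a polynomial, and the Taylor series of $a$ converges geometrically. By Lemma \ref{lem:algebra}(c), both can be computed within $\eps/(C\lambda)$ with size $C\log^C(\lambda/\eps)$. Since $g_k$ is bounded and $C\lambda$-Lipschitz, \eqref{cheap} follows.

\medskip\noindent
{\bf Step 2. One bump.} Put $x_{k,i}=(y_k+(i+z_0)/\lambda,\,0)\in B_T$ for $0\le i<N$. By \eqref{trace} and homogeneity, the $i$-th bump of $g_k$ contributes
\[
\omega_{k,i}\,\delta\lambda^\sigma\big\langle k_\sigma,\;w(\cdot/\lambda)\,\psi(z_0-\cdot)\big\rangle
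\]
to $V(T,x_{k,i})$. As $\lambda\to\infty$, the bracket tends to $w(0)(k_\sigma*\psi)(z_0)\neq0$. So for $\lambda\ge\lambda_*$ its modulus is at least $4\kappa$, for some $\kappa>0$. By Lemma \ref{lem:trace}, the later bumps of $g_k$ and all $g_l$ with $l>k$ contribute nothing at $x_{k,i}$.

\medskip\noindent
{\bf Step 3. Choice of the bits.} We argue by induction on $k$. Suppose that the earlier blocks have been chosen, and put $\eps=\kappa\delta\lambda^\sigma$. Each of the $2^N$ choices of $\omega_k$ determines the vector $(V(T,x_{k,i}))_{i<N}$, whatever the later blocks are. Two such vectors differ by at least $4\eps$ at the first index where the bits differ. By Lemma \ref{lem:trace}, they all lie in one cube of side $C\delta\lambda^{d+1}$.

Suppose that each vector is reproduced within $\eps$ by a network of size at most $P$. The output vectors are $2\eps$-separated, so thresholds spaced $\eps$ apart in each coordinate distinguish them. Since $\sigma\ge-1$, at most $CN\lambda^{d+2}\le C\lambda^{d+3}$ thresholds are needed. Lemma \ref{lem:count} and \eqref{param} give
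\[
N\le CP(P+\log\lambda)\le CP(P+\sqrt N).
\]
Hence $P\ge\kappa'\sqrt N$ for some $\kappa'>0$. Choose the $\omega_k$ whose vector needs the largest network, and replace $\kappa$ by $\min\{\kappa,\kappa'\}$.
\end{proof}

\subsection{Polynomial lower bounds}

\begin{lemma}\label{lem:linear}
Let $\sigma_+<s\le d+1$. There is a compactly supported $f\in C^s$ with $V\in C([0,T];C_0)$ and
\[
\cN(f,\eps;B_{2T})\le C\eps^{-1/(2s)},\qquad\ex(V(T);B_T)\ge\frac1{2(s-\sigma)}.
\]
If $\sigma=0$, then in addition $\ex(V(T);\nu)\ge\frac1{2s}$ for a probability measure $\nu$ on a segment in $B_T$.
\end{lemma}

\begin{proof}
Take $\lambda_k=2^k$, $N_k=\lfloor2^k(y_{k+1}-y_k)\rfloor$ and $\delta_k=2^{-ks}k^{-2}$. Then \eqref{param} holds for $k_0$ large. By \eqref{hard}, accuracy $\kappa2^{-k(s-\sigma)}k^{-2}$ requires size at least $\kappa2^{k/2}/k$. This gives the lower bound.

For small $\eps$, let $K$ be the least index with $\delta_K\le\eps$. Then $2^{Ks}\le C/\eps$ and $\log(1/\eps)\le CK$. The blocks with $k>K$ sum to $O(\eps)$. Approximate each of the others within $\eps/K$ by \eqref{cheap}, and add them by Lemma \ref{lem:algebra}(a). The total size is at most $C2^{K/2}+CK^C\le C\eps^{-1/(2s)}$.

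If $\sigma=0$, we choose the bits differently. Now \eqref{trace} gives $V(T,x_{k,i})=h_k\omega_{k,i}$, where $h_k=w(0)\psi(z_0)\delta_k$. Let $\nu$ give $x_{k,i}$ a mass proportional to $1/(k^2N_k)$. Consider a network with $L^2(\nu)$ error at most $\kappa h_k/k$, with $\kappa$ small. By Chebyshev's inequality, thresholding its values at $h_k/2$ recovers $\omega_k$ with at most $N_k/10$ errors. A Hamming ball of this radius has at most $2^{N_k/2}$ elements. So at least $2^{N_k/2}$ threshold vectors are needed to serve all choices of $\omega_k$. By Lemma \ref{lem:count}, some $\omega_k$ requires size $\kappa\sqrt{N_k}$. With these bits, $\ex(V(T);B_T)\ge\ex(V(T);\nu)\ge\frac1{2s}$.
\end{proof}

\section{Nonlinear perturbation of waves}\label{C}

\subsection{Preliminaries}
In this appendix $c$ is a constant. We show that the nonlinear correction is cheaper than the free waves constructed above. Put
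\[
r=\begin{cases}1&\text{if }\sigma<0,\\ \frac d2-\frac34&\text{if }\sigma\ge0,\end{cases}
\qquad
\eta_0=\frac d{2(r+1)}=\begin{cases}\frac d4&\text{if }\sigma<0,\\ \frac{2d}{2d+1}&\text{if }\sigma\ge0.\end{cases}
\]
In all cases $r>0$, $r+1>d/2$ and $\eta_0<1$.

\begin{lemma}\label{lem:nonlinear}
Let $f\in C^{\sigma_+}$ have compact support.
\begin{enumerate}
\item[(i)] Every solution satisfies $\ex(U(t)-V(t);B_T)\le\eta_0$.
\item[(ii)] If $V\in C([0,T];C_0)$, then for all small $\mu>0$ the datum $\mu f$ has a solution, with $\|U\|_\infty\le C\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $f\in L^2\cap H^{\sigma-1/4}$, and therefore $V\in C([0,T];H^r)$. Recall that $H^\rho\cap L^\infty$ is a Banach algebra for $\rho\ge0$. Also, the integral operator in \eqref{duhamel} maps $L^\infty([0,T];H^\rho)$ boundedly into $C([0,T];H^{\rho+1})$.

(i) The solution is bounded and compactly supported, so $U\in L^\infty_tL^2_x$. If $U\in L^\infty_tH^\rho_x$ with $0\le\rho\le r$, then $U-V\in C_tH^{\rho+1}_x$, and so $U\in L_t^\infty H_x^{\min\{\rho+1,r\}}$. After finitely many steps, $U(t)-V(t)\in H^{r+1}$. Apply Lemma \ref{lem:algebra}(f) with $q=2$.

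(ii) Since $H^{r+1}\subset C_0$, the integral operator is bounded on the algebra $C([0,T];H^r\cap C_0)$. If $p\ge2$, the right side of \eqref{duhamel} is a contraction on a ball of radius $C\mu$. If $p=1$, it is a linear Volterra equation in $H^r\cap C_0$, whose Neumann series converges.
\end{proof}

\subsection{Proof of Theorem \ref{MT1}}
In \eqref{data}, take $s=\sigma$ and
\[
\log\lambda_k=k\big(\Psi(4^{-k})+4^k\big),\qquad N_k=\lceil\log^2\lambda_k\rceil,\qquad\delta_k=2^{-k}\lambda_k^{-\sigma}.
\]
Then \eqref{param} holds for $k_0$ large. Choose the bits as in Lemma \ref{lem:blocks}, and multiply $f$, and hence $V$, by a small $\mu>0$. Lemma \ref{lem:nonlinear}(ii) gives item (1).

\medskip

Since $\delta_{k+1}\le\delta_k/2$, the blocks with $\delta_k<\eps$ sum to $O(\eps)$. Since $\sigma>0$, all other blocks satisfy $k+\log\lambda_k\le C\log(2/\eps)$. Item (2) follows from \eqref{cheap}.

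\medskip

For small $\eps$, choose $k$ with $\kappa\mu2^{-k-1}<2\eps\le\kappa\mu2^{-k}$. Then $k$ is large and $\eps\ge4^{-k}$. By \eqref{hard}, \eqref{sum} and Lemma \ref{lem:nonlinear}(i),
\[
\kappa k\big(\Psi(4^{-k})+4^k\big)\le\cN(V(T),2\eps;B_T)\le C\big(\cN(U(T),\eps;B_T)+4^k\big).
\]
Once $\kappa k\ge C$, this gives $\cN(U(T),\eps;B_T)\ge\Psi(4^{-k})\ge\Psi(\eps)$. \qed

\subsection{Proof of Theorem \ref{MT2}}
Lemmas \ref{lem:fixed}(i) and \ref{lem:algebra}(f) give $\ex(V(t);B_t)\le\frac d{2\rho}<\frac q2$ whenever $0<\frac1q<s-\sigma$. So $\ex(V(t);B_t)\le\frac1{2(s-\sigma)}$. Since $\eta_0<1\le\frac1{2(s-\sigma)}$, the same bound holds for $U(t)$, by \eqref{sum} and Lemma \ref{lem:nonlinear}(i).

For equality, take a small multiple of the datum in Lemma \ref{lem:linear}. A solution exists by Lemma \ref{lem:nonlinear}(ii), and
\begin{equation}\label{transfer}
\frac1{2(s-\sigma)}\le\ex(V(T);B_T)\le\max\{\ex(U(T);B_T),\eta_0\}.
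\end{equation}
The left side exceeds $\eta_0$, which proves the claim. \qed

\subsection{Proof of the converse in Theorem \ref{MT3}}
Use the same construction with $s=\frac1{2\alpha}$. Then Assumptions \ref{ass} hold, and the left side of \eqref{transfer} equals the right side of \eqref{lower}. For $d=1,2,3$ it is at least $\frac25,\frac23,2$, whereas $\eta_0=\frac14,\frac12,\frac67$. This proves \eqref{lower}. For $d=3$, the same argument applies in $L^2(\nu)$. \qed

\section{Approximation in the physical dimensions}\label{D}

Throughout this appendix, Assumptions \ref{ass} hold.

\subsection{Computation of DNN parameters}
Let $\pi$ be the probability law on $\{1,2,\dots\}$ with $\pi_\ell$ proportional to $\ell^24^{-\ell}$.

\begin{definition}
A function $v$ on a set $A$ is \emph{samplable} if $v=\E Y$ and $\sup_A\E Y^2<\infty$, where $Y$ is a random formula with the following properties.
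\begin{enumerate}
\item Its number $K$ of leaves has finite moments of all orders.
\item Its $i$-th leaf is a network of size at most $C2^{\alpha\ell_i}$, bounded on $A$ by $C2^{\ell_i}$. The \emph{levels} $\ell_i$ are i.i.d.\ with law $\pi$ and independent of $K$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:samplable}
If $d\le3$, then $U(t,\cdot)$ is samplable on $B_t$. If $d=1$, then
\[
v(x,y)=\int_0^1\partial_xU\big(t,y+\xi(x-y)\big)\,d\xi
\]
is samplable on $[-t,t]^2$.
\end{lemma}

\begin{proof}
Let $\varphi_\ell$ be the network approximation of $f$ at accuracy $2^{-\ell}$, and let $\varphi_0=0$. Put $\hat f=(\varphi_\ell-\varphi_{\ell-1})/\pi_\ell$, where $\ell$ has law $\pi$. It has size at most $C2^{\alpha\ell}$. On $B_{2T}$,
\[
\E\hat f=f,\qquad|\hat f|\le C2^\ell,\qquad\E\sup|\hat f|^2\le C\sum_\ell4^{-\ell}/\pi_\ell<\infty.
\]
Define $\hat c$ in the same way.

Unfolding \eqref{W} gives a formula with a bounded number of leaves per particle. Its leaves are bounded constants and translates of copies of $\hat f$ and $\hat c(t',\cdot)$. The shifts and the times $t'$ do not depend on $x$, and the shape of the formula does not depend on the levels. Give dummy levels to the constants. Lemma \ref{lem:branch} now proves the first claim.

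For $d=1$, differentiating d'Alembert's formula gives
\begin{equation}\label{dx}
\partial_xU(t,x)=\E\big[\zeta f(x+t\zeta)+T\zeta\mathbf 1_{\{\tau<t\}}(cU^p)(t-\tau,x+\tau\zeta)\big],
\end{equation}
where $\zeta$ is an independent uniform sign. Replace $f$, $c$ and the $p$ factors $U$ by independent copies of $\hat f$, $\hat c$ and $W$. Then evaluate at $y+\xi(x-y)$, with $\xi$ uniform on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $v$ be samplable on $A$, and let $\theta>0$. For every $\eps\in(0,1]$ there is a random network of size at most $C_\theta\,\eps^{-\alpha-\theta}$ that, for each $x\in A$, is within $\eps$ of $v(x)$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. Take $M=\lceil C\eps^{-2}\rceil$ independent copies of $Y$. By Chebyshev's inequality, their average is within $\eps/2$ of $v(x)$ with probability at least $15/16$.

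Fix a small $\gamma>0$, and put $L=\lceil(1+\gamma)\log_2(1/\eps)\rceil$. Consider three events.
\begin{itemize}
\item Every copy has at most $\eps^{-\gamma}$ leaves. The probability tends to $1$ as $\eps\to0$, since $K$ has all moments.
\item All levels are at most $L$. This fails with probability at most $CML^24^{-L}$, which tends to $0$.
\item The leaves of level at most $L$ have total size at most $C'ML^32^{(\alpha-2)L}$. Their expected total size is at most $CM\sum_{\ell\le L}\ell^22^{(\alpha-2)\ell}$, and $\alpha\ge2$. So this event has probability at least $31/32$ if $C'$ is large.
\end{itemize}
All three hold with probability at least $15/16$. If one fails, use the zero network.

Otherwise evaluate the copies one after another. We store only the input, a running sum and the leaves of the current copy, that is, $O(\eps^{-\gamma})$ numbers. Evaluate each formula within $\eps/2$. By Lemma \ref{lem:algebra}(a) and (c), the size is at most
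\[
C\eps^{-\gamma}M\big(L^32^{(\alpha-2)L}+\eps^{-3\gamma}L\big).
\]
This is $O(\eps^{-\alpha-\theta})$ if $\gamma$ is small enough.
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{MT3}}
Let $\theta>0$ be arbitrary, and let $\eps$ be small. Errors $C\eps$ in place of $\eps$ do not affect exponents.

\medskip\noindent
{\bf Step 1. The case $d=1$.} We store $U(t,\cdot)$ on a coarse grid and sample only the increment in
\begin{equation}\label{increment}
U(t,x)=U(t,y)+(x-y)\,v(x,y).
\end{equation}
Put $h=\eps^{2\alpha/(2\alpha+1)}$, and let $\xi$ be uniform on $[0,h]$. Given $x\in[-t,t]$, let
\[
i=\lfloor(x+t+\xi)/h\rfloor,\qquad y=\max\{-t,\,ih-t-\xi\}.
\]
Then $y\in[-t,t]$ and $|x-y|\le h$. By Lemma \ref{lem:algebra}(d), a network of size $C\log(1/h)$ computes $i$ and $y$ with probability at least $7/8$.

Round the $O(1/h)$ possible values $U(t,y)$ to multiples of $\eps$. By Lemma \ref{lem:algebra}(e), they can be read from $i$ with size $C\sqrt{h^{-1}\log(1/\eps)}$. An independent network from Lemmas \ref{lem:samplable} and \ref{lem:random}, of size $C(h/\eps)^{\alpha+\theta}$, gives $v(x,y)$ within $\eps/h$ with probability at least $7/8$. So \eqref{increment} is evaluated within $C\eps$ with probability at least $3/4$. Our choice of $h$ balances the two costs:
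\[
h^{-1/2}=(h/\eps)^\alpha=\eps^{-\alpha/(2\alpha+1)}.
\]
By \eqref{dx}, $U(t,\cdot)$ is Lipschitz. Lemma \ref{lem:uniform} with $b=O(\log(1/\eps))$ proves item (1).

\medskip\noindent
{\bf Step 2. The case $d=2$.} On the right side of \eqref{duhamel}, multiply $f$ and $cU^p$ by a continuous cutoff equal to $1$ on $B_{2T}$. This does not change the values on $B_t$. Apply Lemma \ref{lem:fixed}(i) with $s=0$ and $\sigma=-\frac12$. For every $q>2$, the resulting function lies in $\mathcal B^\rho_{q,\infty}$ with $\rho=\frac12+\frac1q>\frac2q$. Lemma \ref{lem:algebra}(f) gives item (2) as $q\downarrow2$.

\medskip\noindent
{\bf Step 3. The case $d=3$ in $L^2(\nu)$.} Apply Lemma \ref{lem:random} to $U(t,\cdot)$. Take the median of $O(\log(1/\eps))$ independent copies, and clip it to $[-\|U\|_\infty,\|U\|_\infty]$. At each point, the error exceeds $\eps$ with probability at most $\eps^2$. By Fubini's theorem, some realization has $L^2(\nu)$ error at most $C\eps$. Hence $\ex(U(t);\nu)\le\alpha$.

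\medskip\noindent
{\bf Step 4. The case $d=3$ with H\"older data.} Let $m(h)$ be the supremum of
\[
s\,\E|\phi(x+sZ)-\phi(y+sZ)|
\]
over $0<s\le T$, over $x,y\in B_{2T-s}$ with $|x-y|\le h$, and over $\phi=f$ or $\phi=c(t',\cdot)$ with $0\le t'\le T$. Let $\Omega(t,h)$ be the modulus of continuity of $U(t,\cdot)$ on $B_{2T-t}$. By \eqref{prob},
\[
\Omega(t,h)\le Cm(h)+C\int_0^t\Omega(t',h)\,dt',
\]
so $\Omega(t,h)\le Cm(h)$ by Gronwall's inequality. For H\"older data, $m(2^{-b})\le\eps$ with $b=O(\log(1/\eps))$. Lemmas \ref{lem:random} and \ref{lem:uniform} give $\ex(U(t);B_t)\le\alpha$.

\medskip\noindent
{\bf Step 5. The case $d=3$ with continuous data.} Each $\phi$ in Step 4 is within $\eps$, on $B_{2T}$, of a network $\tilde\phi$ with $P\le B\eps^{-\alpha}$ hidden neurons in $H\le B\eps^{-\beta}$ layers. Each layer cuts each existing cell of linearity by at most $P$ planes, into at most $(P+1)^3$ cells. Hence $\tilde\phi$ is locally affine outside a union of at most $Q=(P+1)^{3H+1}$ planes.

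Every coordinate of $Z$, in any orthonormal basis, is uniform on $[-1,1]$. So $z=x+sZ$ lies within distance $\varrho\le T$ of one of these planes with probability at most $Q\varrho/s$. Otherwise $\tilde\phi$ is affine on the ball of radius $\varrho$ about $z$. The intersection of this ball with $B_{2T}$ contains a ball of radius $\varrho/2$, on which $|\tilde\phi|\le C$. The gradient is therefore at most $C/\varrho$. For $|x-y|\le h\le\varrho$ we obtain
\[
s\,\E|\phi(x+sZ)-\phi(y+sZ)|\le C(\eps+Q\varrho+h/\varrho).
\]
Take $\varrho=\eps/Q$ and $h=\eps\varrho$. It follows that $m(2^{-b})\le C\eps$ with $b=O(\eps^{-\beta}\log(1/\eps))$. Since $\beta\le\alpha$, Lemmas \ref{lem:random} and \ref{lem:uniform} give $\ex(U(t);B_t)\le\alpha+\beta$. \qed

\end{document}
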